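\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\textnormal{\textsc{PreSenS}}}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}

\title{Tight Bounds for Sensitivity Sampling with Predictions for $k$-Means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds for Sensitivity Sampling with Predictions}
\institute{}
\maketitle

\begin{abstract}
We consider coresets for Euclidean $k$-means that are built by sensitivity sampling from a set of predicted centers. Suppose that the prediction has $\beta k$ centers and costs at most $\alpha$ times the optimum. Boldrin and Vandin proved that, for polylogarithmic $\alpha$ and $\beta$, it is enough to draw $\widetilde O(k\eps^{-2}\min\{\sqrt k,\eps^{-2}\}\cdot\beta\max\{1,\alpha^2\})$ samples.

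We determine the true dependence on the quality of the prediction. For all $\alpha$ and $\beta$, the same algorithm needs only
\[
\widetilde O\Big(k\eps^{-2}\big(\alpha+\beta+\min\{\sqrt{\alpha\beta k},\,\alpha\eps^{-2}\}\big)\Big)
\]
samples, and we give a matching lower bound whenever $\max\{\alpha,\beta\}\ge4$. The dependence on $\beta$ can be removed by merging predicted centers. The dependence on $\alpha$ cannot be improved by any method that chooses its sample from the distances to the predicted centers. Finally, we show that centers learned on one dataset are good predictions for a later dataset from the same distribution once a few points are set aside. Unlike the earlier guarantee, this holds for every distribution and needs no minimum sample size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In $k$-means clustering we are given $n$ points $P\subset\R^d$, and we look for $k$ centers that minimize the sum of squared distances from each point to its closest center. When $n$ is large, it is common to replace $P$ by a \emph{coreset}: a small weighted subset on which every choice of $k$ centers has the same cost as on $P$, up to a factor $1\pm\eps$.

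The standard way to build a coreset is \emph{sensitivity sampling}~\cite{LS10,FL11}. Points are drawn independently, with probabilities that reflect how much they can contribute to the cost of a solution. These probabilities are read off a rough clustering $A$ of the data. We call $A$ an \emph{$(\alpha,\beta)$ bi-criteria approximation} if
\begin{itemize}
\item its cost is at most $\alpha$ times the optimal cost with $k$ centers, and
\item it has at most $\beta k$ centers, where $\beta\ge1$.
\end{itemize}
When $A$ is a constant-factor approximation, $\widetilde O(k\eps^{-2}\min\{\sqrt k,\eps^{-2}\})$ samples suffice~\cite{BCPSS24}.

Computing $A$ is the slow step in practice. Working in the framework of algorithms with predictions~\cite{MV22}, Boldrin and Vandin~\cite{BV26} proposed to receive $A$ as a prediction, for example from an earlier snapshot of the data. They showed that if $\alpha$ and $\beta$ are polylogarithmic, the sample size of their algorithm \alg\ grows by at most a factor $\beta\max\{1,\alpha^2\}$. An algorithm has no control over the prediction it receives, however, so one would like to understand all values of $\alpha$ and $\beta$.

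\smallskip
\emph{Question 1. How many samples are necessary and sufficient when the prediction is an $(\alpha,\beta)$ bi-criteria approximation? Could a different sampling rule make better use of it?}
\smallskip

Boldrin and Vandin also proved that good centers for one snapshot remain good for the next one. Their result assumes a distribution with bounded support, and snapshots whose size grows with the inverse of its optimal cost.

\smallskip
\emph{Question 2. Can good predictions be learned from a past snapshot with no assumption on the distribution?}
\smallskip

\textit{Our Contributions.} We answer both questions. The answer to the first is given by the quantity
\begin{equation}\label{eq:M}
M(\alpha,\beta):=k\eps^{-2}\Big(\alpha+\beta+\min\big\{\sqrt{\alpha\beta k},\ \alpha\eps^{-2}\big\}\Big).
\end{equation}
\begin{itemize}
\item For all $\alpha>0$ and $\beta\ge1$, \alg\ returns a coreset with $\widetilde O(M(\alpha,\beta))$ samples (Theorem~\ref{thm:upper}). The factor $\alpha^2\beta$ of~\cite{BV26} becomes $\sqrt{\alpha\beta}$ in front of $k^{3/2}\eps^{-2}$, and $\alpha$ in front of $k\eps^{-4}$.
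\item \alg\ needs $\Omega(M(\alpha,\beta))$ samples whenever $\max\{\alpha,\beta\}\ge4$ (Theorem~\ref{thm:lower}). Hence every term of~\eqref{eq:M} is necessary.
\item Among all methods that select points using only their distances to the predicted centers, the optimal number of samples is $\widetilde\Theta(M(\alpha,1))$, for every $\alpha\ge4$ and every $\beta$ (Theorem~\ref{thm:minimax}).
\item For two snapshots of equal size from an arbitrary distribution, $O(k)$ centers computed on the first are a constant-factor approximation on all but $O(k)$ points of the second (Theorem~\ref{thm:snap}). This yields coresets of worst-case optimal size, up to logarithmic factors.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

Datasets are finite multisets in $\R^d$. For a finite set $S$ of centers, let $\dist(p,S)=\min_{s\in S}\|p-s\|$, $\cost(p,S)=\dist(p,S)^2$ and $\cost(P,S)=\sum_{p\in P}\cost(p,S)$. Let $\mathcal S$ be the family of all $k$-tuples of centers, with repetitions allowed, and let $\OPT_k(P)=\min_{S\in\mathcal S}\cost(P,S)$. If $\Omega=\{q_1,\dots,q_m\}$ consists of points of $P$ with weights $w_1,\dots,w_m$, we write $\cost_\Omega(P,S)=\sum_i w_i\cost(q_i,S)$.

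\begin{definition}[Coreset]
The weighted multiset $\Omega$ is an \emph{$\eps$-coreset} for $P$ if $|\cost_\Omega(P,S)-\cost(P,S)|\le\eps\cost(P,S)$ for all $S\in\mathcal S$.
\end{definition}

We write $x\lesssim y$ for $x=O(y)$, always with an absolute constant. The notation $\widetilde O$ hides factors polylogarithmic in $k$, $1/\eps$ and $\alpha+\beta$. It never hides a dependence on $n$ or $d$. We use the fact that \texttt{$k$-means++}~\cite{AV07}, run with $2k$ centers, has expected cost $O(\OPT_k(P))$~\cite{MRS20}.

\section{Related Work}
\label{sec:related}

We discuss only Euclidean $k$-means. Chaining was brought to coreset analysis in~\cite{CLSS22}. It led to the size bound $\widetilde O(k\eps^{-2}\min\{\sqrt k,\eps^{-2}\})$, first for group sampling~\cite{CLSSS22,HLW24} and then for sensitivity sampling~\cite{BCPSS24}. Huang, Li and Wu~\cite{HLW24} proved a matching lower bound for $\eps\gtrsim k^{-1/4}$. The remaining range was recently closed, up to logarithmic factors, by Hu et al.~\cite{HHLX26} and by Prabhu et al.~\cite{PSS26}; see also~\cite{HLW26}. These upper bounds start from a constant-factor approximation. The lower bounds concern the smallest coreset of a dataset, so they say nothing about $\alpha$ and $\beta$.

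For general $\alpha$ and $\beta$, the sensitivity bounds obtained from $A$ sum to $O(\alpha+\beta k)$. The generic framework then gives $\widetilde O((\alpha+\beta k)kd\eps^{-2})$ samples~\cite{FL11,BLK17}, which is quadratic in $k$ and depends on the dimension. The work closest to ours is~\cite{BV26}, which tracks $\alpha$ and $\beta$ through the analysis of~\cite{BCPSS24}. We know of no earlier lower bound in terms of these parameters.

The guarantee for snapshots in~\cite{BV26} builds on the framework of Ben-David~\cite{BD07} for bounded distributions. Uniform deviation bounds for unbounded distributions are known under moment assumptions~\cite{TD13,HP25}. We avoid such assumptions because we compare the two snapshots directly and never estimate an expected cost.

\section{Sensitivity Sampling with Predictions of Any Quality}
\label{sec:main}

We analyze the algorithm \alg\ of~\cite{BV26} without changing it. Its sampling distribution is the one of~\cite{BCPSS24}.

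\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Algorithm} \alg$(P,k,m,A)$, with $A=\{a_1,\dots,a_K\}$.
\begin{enumerate}
\item Assign each point to a nearest center of $A$. Let $C_j$ be the cluster of $a_j$, let $\Delta_j=\cost(C_j,A)/|C_j|$, and let $\Phi=\cost(P,A)$.
\item For $p\in C_j$, set
\[
\mu(p)=\frac14\left(\frac1{K|C_j|}+\frac{\cost(p,A)}{K\cost(C_j,A)}+\frac{\cost(p,A)}{\Phi}+\frac{\Delta_j}{\Phi}\right).
\]
\item Draw $q_1,\dots,q_m$ independently from $\mu$. Return $\Omega=\{q_1,\dots,q_m\}$ with weights $w_i=1/(m\mu(q_i))$.
\end{enumerate}}}
\medskip

Centers with empty clusters are discarded. If $\cost(C_j,A)=0$, the second term of $\mu(p)$ is read as $1/(K|C_j|)$. We assume $\Phi>0$, since otherwise the centers $a_j$ with weights $|C_j|$ represent $P$ exactly.

\smallskip
\emph{Comparison with Boldrin and Vandin~\cite{BV26}.} The result we improve is the following.

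\begin{theorem}[Theorem 2 of~\cite{BV26}]\label{thm:BV}
Suppose that $A$ is an $(\alpha,\beta)$ bi-criteria approximation with $|A|\ge k$, and that $\alpha,\beta$ are at most polylogarithmic in $k/\eps$. Then $m=\widetilde O(k\eps^{-2}\min\{\sqrt k,\eps^{-2}\}\,\beta\max\{1,\alpha^2\})$ samples suffice for \alg\ to return an $\eps$-coreset with constant probability.
\end{theorem}

The quantity $M(\alpha,\beta)$ is never more than three times this expression, and it is often much smaller. For example, let $\alpha=\beta=k^{1/4}$ and $\eps\le k^{-1/4}$. Theorem~\ref{thm:BV} does not apply, and its formula would give $k^{9/4}\eps^{-2}$. The correct answer is $\widetilde\Theta(k^{7/4}\eps^{-2})$.

\subsection{Analysis}
\label{sec:analysis}

We state the upper bound first, then the lower bounds, and then the result on snapshots. The proofs are in the Appendix.

\smallskip
\emph{Coreset Size.} Our upper bound makes no assumption on the cost of $A$.

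\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds. Let $k\ge1$, $\eps,\delta\in(0,1/2]$, $\alpha>0$, $\beta\ge1$ and $|A|\le\beta k$. Put $L=\ln(2(\alpha+\beta)k/\eps)$. If
\[
m\ge \frac{C}{\eps^2}\Big(k\min\big\{\sqrt{\alpha\beta k},\,\alpha\eps^{-2}L^3\big\}+k(\alpha+\beta)L^3+(\alpha+\beta k)\ln\tfrac1\delta\Big),
\]
then, with probability at least $1-\delta$, the output of \alg\ satisfies
\[
|\cost_\Omega(P,S)-\cost(P,S)|\le\eps\max\{\cost(P,S),\ \cost(P,A)/\alpha\}
\]
for all $S\in\mathcal S$. In particular, if $A$ is an $(\alpha,\beta)$ bi-criteria approximation, then $\Omega$ is an $\eps$-coreset.
\end{theorem}

The proof has two main ingredients. First, we group the solutions by their cost $V$, and we approximate distances instead of squared distances. The variance then scales with $\Phi V$ and not with $\Phi^2$, which saves one factor $\alpha$. Second, our nets locate a solution more precisely with respect to the clusters that are expensive for it. At entropy $O(kN)$, the normalized squared error is roughly $\min\{\alpha,\,K/N^2+\alpha/N\}$. The largest contribution comes from $N\approx\sqrt{K/\alpha}$, and it gives the term $\sqrt{\alpha K}$. The bands, types and interaction numbers of~\cite{BCPSS24,BV26} are not needed.

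\smallskip
\emph{Lower Bounds.} Theorem~\ref{thm:upper} is tight in all four parameters $k,\eps,\alpha,\beta$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $k\ge8$, $0<\eps\le1/720$, $\alpha>0$ and $\beta\ge1$, where $\beta k$ is an integer and $\max\{\alpha,\beta\}\ge4$. For every $m\le c\,M(\alpha,\beta)$ there are a dataset and an $(\alpha,\beta)$ bi-criteria approximation $A$ with $|A|=\beta k$ on which \alg\ returns an $\eps$-coreset with probability less than $2/3$.
\end{theorem}

For constant $\delta$, the two bounds are within a factor $O(L^3)$ of each other. When $(\alpha+\beta)L^3\le\sqrt{\alpha\beta k}\le\alpha\eps^{-2}$ they agree up to a constant, and the number of samples needed is $\Theta(\sqrt{\alpha\beta}\,k^{3/2}\eps^{-2})$.

Next we ask whether another rule could do better than $\mu$. The following model grants a method everything that is computed in Step~1 of \alg.

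\begin{definition}[One-Round Scheme]
A \emph{one-round scheme with budget $m$} receives $A$ and the table of distances $(\|p-a\|)_{p\in P,\,a\in A}$. It selects at most $m$ rows of the table, possibly at random, and is then shown the corresponding points. Finally it outputs a function $F\colon\mathcal S\to\R$. It \emph{succeeds} if $|F(S)-\cost(P,S)|\le\eps\cost(P,S)$ for all $S\in\mathcal S$.
\end{definition}

\alg\ is a one-round scheme. So are stratified and correlated sampling rules based on $A$, followed by any reweighting or post-processing.

\begin{theorem}\label{thm:minimax}
Let $k\ge8$, $0<\eps\le1/720$, $\alpha\ge4$ and $\beta\ge1$. Consider one-round schemes that succeed with probability at least $2/3$ whenever $A$ is an $(\alpha,\beta)$ bi-criteria approximation. Every such scheme has budget $\Omega(M(\alpha,1))$, and there is one with budget $O(M(\alpha,1)\log^3(\alpha k/\eps))$.
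\end{theorem}

The optimal scheme merges $A$ into $2k$ centers and then runs \alg. Thus the restriction on $\beta$ in Theorem~\ref{thm:BV} can be dropped at no cost. In contrast, no one-round scheme keeps the sample size $\widetilde O(M(1,1))$ once $\alpha$ is more than polylogarithmic. Both lower bounds count samples. They do not prevent compressing the sample afterwards, or making a second pass over the data with better centers.

\smallskip
\emph{Predictions in a Sequence of Snapshots.} Let $P_1$ and $P_2$ be independent i.i.d.\ samples from a distribution $\mathcal D$. Without assumptions on $\mathcal D$, good centers for $P_1$ can be arbitrarily bad for $P_2$. Indeed, let $k=2$ and $|P_1|=|P_2|=n\ge2$, and let $\mathcal D$ put mass $1/n$ at $1$ and the rest at $0$. With constant probability, $A=\{0\}$ has cost zero on $P_1$ while $\cost(P_2,A)>0=\OPT_2(P_2)$. We show that such failures are always confined to a few points.

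\begin{theorem}\label{thm:snap}
Let $\mathcal D$ be any distribution on $\R^d$, let $\delta\in(0,1)$, and suppose that $\lambda=|P_2|/|P_1|\ge1$. Put
\[
k_1=2k+\lceil3\log_2(4/\delta)\rceil,\qquad t=\lceil32\lambda(k+k_1+\ln(4/\delta))\rceil.
\]
For a set $A$ of centers, let $P_2^A$ be $P_2$ without its $\min\{t,|P_2|\}$ points farthest from $A$. With probability at least $1-\delta$, the following holds for all $A$ and all $\alpha>0$. If $\cost(P_1,A)\le\alpha\OPT_{k_1}(P_1)$, then
\[
\cost(P_2^A,A)\le(256\alpha+90)\OPT_k(P_2).
\]
\end{theorem}

Compared with Theorem~3 of~\cite{BV26}, this needs no bounded support, no lower bound on the optimal cost and no minimum snapshot size. In exchange, $A$ must compete with $k_1$ centers on $P_1$, and $t$ points of $P_2$ are set aside.

\smallskip
\emph{Clustering Algorithm.} Fix $\delta=1/100$, and compute $A$ by running \texttt{$k$-means++} with $2k_1=O(k)$ centers on $P_1$. (If $P_1$ is larger than $P_2$, use only $|P_2|$ of its points.) On $P_2$, keep the $t$ points farthest from $A$ with weight one, and run \alg\ on the rest. Any clustering algorithm can then be run on the union.

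\begin{corollary}\label{cor:snap}
For every distribution $\mathcal D$ and every $\eps\in(0,1/2]$, this procedure gives an $\eps$-coreset for $P_2$ of size $\widetilde O(k\eps^{-2}\min\{\sqrt k,\eps^{-2}\})+O(\lambda k)$, with probability at least $0.9$.
\end{corollary}

\emph{Time Complexity.} The assignment step of \alg\ takes $O(n|A|d)$ time. Merging the predicted centers takes $O(|A|kd)$ time, and the $t$ farthest points are found in $O(n)$ time by selection.

\section{Conclusion}

We determined, up to logarithmic factors, how many samples sensitivity sampling needs as a function of the cost and the size of the prediction. We showed that no one-round scheme has a better dependence on the cost, and that useful predictions can be learned from a past snapshot of any distribution. Our results are theoretical, and we did not evaluate the merging and trimming steps experimentally. The exact logarithmic factors in Theorem~\ref{thm:upper} remain open, as does the corresponding trade-off for other objectives such as $k$-median.

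\newpage
\appendix

\section{Facts and Properties}
\label{app:facts}

We use the following known results. For Facts~\ref{f:chernoff} and~\ref{f:process}, see~\cite{BLM13}.

\begin{fact}[Chernoff Bounds]\label{f:chernoff}
If $Z$ is a sum of independent variables with values in $[0,B]$ and $\eps\in(0,1)$, then $\Pr[|Z-\E Z|>\eps\E Z]\le2\exp(-\eps^2\E Z/(3B))$. If $Z$ is hypergeometric, then $\Pr[Z<\E Z/2]\le\exp(-\E Z/8)$.
\end{fact}

\begin{fact}[Empirical Processes]\label{f:process}
Let $q_1,\dots,q_m$ be i.i.d.\ on a finite set, and let $\sigma\in\{\pm1\}^m$ be uniform and independent of them. Let $\mathcal F$ be a class of functions with $|f|\le B$ and $m\E f(q_1)^2\le\nu$. Put $Y=\sup_{f\in\mathcal F}|\sum_i(f(q_i)-\E f(q_i))|$.
\begin{enumerate}
\item[(i)] $\E Y\le2\E\sup_{f\in\mathcal F}|\sum_i\sigma_if(q_i)|$.
\item[(ii)] For finite $H\subset\R^m$, $\E\max_{x\in H}|\langle\sigma,x\rangle|\le\sqrt{2\ln(2|H|)}\,\max_{x\in H}\|x\|$.
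\item[(iii)] For $x>0$, $\Pr[Y>2\E Y+\sqrt{2\nu x}+3Bx]\le e^{-x}$ (Bousquet~\cite{Bou02}).
\end{enumerate}
\end{fact}

Let $J(t)=\Pr[|\mathcal N(0,1)|\le t]$.

\begin{fact}[\v{S}id\'ak~\cite{Sid67}]\label{f:sidak}
Let $g$ be a standard Gaussian vector in $\R^d$. For finitely many vectors $x_r$ and widths $t_r>0$, we have $\Pr[\,|\langle x_r,g\rangle|\le t_r\|x_r\|\text{ for all }r\,]\ge\prod_rJ(t_r)$.
\end{fact}

\begin{fact}[Talagrand~\cite{Tal95}, Theorem 3.1.1 with $q=2$]\label{f:tal}
Let $x=(x_1,\dots,x_n)$ have i.i.d.\ coordinates in $\R^d$, and let $\mathcal A\subseteq(\R^d)^n$ be closed. Let $f(x)$ be the minimum, over $y,y'\in\mathcal A$, of the number of indices $i$ with $x_i\notin\{y_i,y_i'\}$. Then $\Pr[f(x)\ge r]\le2^{-r}\Pr[x\in\mathcal A]^{-2}$.
\end{fact}

For all $t>0$ we have
\begin{equation}\label{eq:J}
J(t)\ge1-e^{-t^2/2}\qquad\text{and}\qquad J(t)\ge e^{-4/t^2}.
\end{equation}
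The first is the usual tail bound. For the second, if $t\ge\sqrt2$ then $J(t)\ge1-t^{-2}\ge e^{-2/t^2}$. If $t\le\sqrt2$, then $J(t)\ge2t/(e\sqrt{2\pi})\ge t/4\ge t^2/(4e)\ge e^{-4/t^2}$.

The next lemma combines Fact~\ref{f:sidak} with Talagrand's Gaussian volume proof of the dual Sudakov inequality (see~\cite[Section 3.3]{LT91}).

\begin{lemma}\label{lem:sphere}
Let $N>0$, and let $x_r,t_r$ be as in Fact~\ref{f:sidak}. The unit sphere of $\R^d$ has a partition into at most $e^{N/2}/\prod_rJ(t_r)$ parts such that any $y,y'$ in the same part satisfy $|\langle x_r,y-y'\rangle|\le4t_r\|x_r\|/\sqrt N$ for all $r$.
\end{lemma}
\begin{proof}
Let $\mathcal K=\{g:|\langle x_r,g\rangle|\le t_r\|x_r\|\text{ for all }r\}$, and let $\gamma$ be the standard Gaussian measure. The set $\mathcal K$ is convex and symmetric. By symmetry, every unit vector $y$ satisfies
\[
\gamma(\sqrt Ny+\mathcal K)=e^{-N/2}\int_{\mathcal K}\cosh(\sqrt N\langle y,g\rangle)\,d\gamma(g)\ge e^{-N/2}\prod_rJ(t_r).
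\]
Take a maximal family of unit vectors $y_0$ whose translates $\sqrt Ny_0+\mathcal K$ are pairwise disjoint. It has at most $e^{N/2}/\prod_rJ(t_r)$ members. By maximality, each unit vector $y$ can be assigned to a member $y_0$ with $\sqrt N(y-y_0)\in2\mathcal K$. If $y$ and $y'$ are assigned to the same member, then $\sqrt N(y-y')\in4\mathcal K$.\qed
\end{proof}

\subsection{Properties of the Sample}

For $p\in C_j$, put $w_p=1/(m\mu(p))$ and $\rho_p=\|p-a_j\|+\sqrt{\Delta_j}$. Since $\rho_p^2\le2(\cost(p,A)+\Delta_j)$, the definition of $\mu$ gives
\begin{equation}\label{eq:w}
w_p\le\frac{4K|C_j|}{m}\qquad\text{and}\qquad w_p\rho_p^2\le\frac{8\Phi}{m}.
\end{equation}
Let $Z_j=|C_j|^{-1}\sum_{i:\,q_i\in C_j}w_i$. Let $\mathcal E$ be the event that $|Z_j-1|\le\eps$ for all $j$.

\begin{lemma}\label{lem:E}
Let $\eps,\delta\in(0,1/2]$ and $m\ge24K\eps^{-2}\ln(16K/\delta)$. Then $\Pr[\mathcal E]\ge1-\delta/(4K)$ and $\E\max_jZ_j\le2$.
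\end{lemma}
\begin{proof}
Each $Z_j$ has mean $1$ and is a sum of $m$ independent terms in $[0,4K/m]$. By Fact~\ref{f:chernoff}, $\mathcal E$ fails with probability at most $2K\exp(-\eps^2m/(12K))\le\delta/(4K)$. Since $Z_j\le4K$ always, we get $\E\max_jZ_j\le1+\eps+\delta\le2$.\qed
\end{proof}

\section{Analysis: Coreset-Size Bound}
\label{app:upper}

We prove Theorem~\ref{thm:upper} with $18\eps$ in place of $\eps$ in its conclusion. Rescaling $\eps$ then changes only the constant $C$. The outline, symmetrization followed by chaining, is that of~\cite{CLSS22,BCPSS24}. Subtracting a constant on each cluster is an idea used in~\cite{HLW24}. Covering the square root of the loss on a class of bounded total loss follows~\cite{SST10}.

Put $\ell=\ln m$ and, for $\phi>0$,
\[
\Gamma(\phi)=\phi\ell^3+\min\{\sqrt{\phi K},\ \phi\ell^3\eps^{-2}\}.
\]
Let $C_1$ be a sufficiently large constant. If $C$ is large enough, the assumption on $m$ implies
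\begin{equation}\label{eq:m}
m\ge C_1\eps^{-2}\big(k\Gamma(\alpha)+(\alpha+K)\ln(16K/\delta)\big).
\end{equation}
To see that $L$ may be replaced by $\ell$, let $x\in\{\alpha k\eps^{-2},\alpha k\eps^{-4}\}$, so that $x\le e^{4L}$. If $\ell\le8L$, then $x\ell^3\le512xL^3$. Otherwise $x\ell^3\le\sqrt m\ln^3m$, which is an arbitrarily small fraction of $m$ because $m\ge C$. Note that~\eqref{eq:m} gives $m\ge\max\{K,1/\eps\}$.

\subsection{Decomposing the Cost}

For $S\in\mathcal S$, let $b_j(S)=\max\{0,\dist(a_j,S)-\sqrt{\Delta_j}\}$. For $p\in C_j$ we have $|\dist(a_j,S)-\dist(p,S)|\le\|p-a_j\|$. Minkowski's inequality over $C_j$ then gives $\sqrt{|C_j|}\dist(a_j,S)\le\sqrt{\cost(C_j,S)}+\sqrt{|C_j|\Delta_j}$. Hence
\begin{equation}\label{eq:b}
|C_j|\,b_j(S)^2\le\cost(C_j,S)\qquad\text{and}\qquad|\dist(p,S)-b_j(S)|\le\rho_p .
\end{equation}
Thanks to the shift by $\sqrt{\Delta_j}$, the first inequality does not involve the cost of $A$.

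We cap both distances at $\tau_p=\rho_p/\eps$. For $p\in C_j$, define
\begin{gather*}
u_S(p)=\min\{\dist(p,S),\tau_p\},\qquad v_S(p)=\min\{b_j(S),\tau_p\},\\
h_S(p)=u_S(p)^2-v_S(p)^2 .
\end{gather*}
By~\eqref{eq:b},
\begin{equation}\label{eq:h}
|u_S(p)-v_S(p)|\le\rho_p\qquad\text{and}\qquad|h_S(p)|\le\rho_p\big(u_S(p)+v_S(p)\big).
\end{equation}
Let $D(S)=|\sum_iw_ih_S(q_i)-\sum_{p\in P}h_S(p)|$.

\begin{lemma}\label{lem:decomp}
If $\mathcal E$ holds, then $|\cost_\Omega(P,S)-\cost(P,S)|\le16\eps\cost(P,S)+D(S)$ for all $S\in\mathcal S$.
\end{lemma}
\begin{proof}
Fix $p\in C_j$, and write $x=\dist(p,S)$ and $b=b_j(S)$. Then $x^2=b^2+h_S(p)+e(p)$, where $e(p)=\max\{x,\tau_p\}^2-\max\{b,\tau_p\}^2$.

If $\max\{x,b\}\le\tau_p$, then $e(p)=0$. Otherwise $\rho_p<\eps\max\{x,b\}\le\eps(b+\rho_p)$, so $\rho_p\le2\eps b\le b$. In that case $|e(p)|\le|x^2-b^2|\le\rho_p(2b+\rho_p)\le6\eps b^2$.

Let $B=\sum_j|C_j|b_j(S)^2$, which is at most $\cost(P,S)$ by~\eqref{eq:b}. On $\mathcal E$, the terms $b^2$ contribute an error of at most $\eps B$. The terms $e(p)$ contribute at most $6\eps B+6\eps(1+\eps)B\le15\eps B$.\qed
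\end{proof}

It remains to bound $D(S)$. Fix $V>0$, and define
\[
\mathcal S_V=\{S\in\mathcal S:\cost(P,S)\le V\},\qquad\phi=\Phi/V,\qquad Y_V=\sup_{S\in\mathcal S_V}D(S).
\]
If $\mathcal S_V$ is empty we set $Y_V=0$, so assume it is not. Define also
\[
H_S=\big(w_ih_S(q_i)\big)_{i\le m}\in\R^m,\qquad
W=\sup_{S\in\mathcal S_V}\sum_iw_i\big(u_S(q_i)^2+v_S(q_i)^2\big).
\]

\subsection{Partitioning the Solutions}

The following lemma is the main step. As in terminal embeddings~\cite{NN19}, a center is described relative to its nearest point in a finite set.

\begin{lemma}\label{lem:partition}
Fix the sample, and let $\ell\le N\le2m$. There is a partition of $\mathcal S_V$ into $e^{O(kN)}$ parts such that any $S,S'$ in the same part satisfy
\[
\|H_S-H_{S'}\|^2\lesssim\frac{VW}{m}\,\psi(N),\quad\text{where}\quad
\psi(N)=\min\Big\{\phi,\ \frac K{N^2}+\frac{\phi\ell}N,\ \frac{\phi\ell}{\eps^2N}\Big\}.
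\]
\end{lemma}
\begin{proof}
Write $\rho_i,\tau_i$ for $\rho_{q_i},\tau_{q_i}$. If $\rho_i=0$, then $h_S(q_i)=0$ for all $S$, so we ignore such indices. Whenever an index $i$ is fixed, $C_j$ denotes the cluster of $q_i$, and $u_S,v_S,h_S$ are evaluated at $q_i$.

\smallskip
\emph{Step 1: coarse codes.} Let $X=A\cup\{q_1,\dots,q_m\}$, so $|X|\le2m$. For each $s\in\R^d$, fix a nearest point $z(s)\in X$. Write $s=z(s)+R(s)y(s)$, where $R(s)=\dist(s,X)$ and $y(s)$ is a unit vector.

The numbers $g\rho_i/m$, for $i\le m$ and integers $0\le g\le\lceil2m/\eps\rceil$, cut $[0,\infty)$ into $m^{O(1)}$ intervals, closed on the left and open on the right. The \emph{coarse code} of $s$ consists of $z(s)$ and the interval containing $R(s)$. If $s$ and $s'$ have the same coarse code, then for every $i$,
\begin{equation}\label{eq:R}
R(s)<2\tau_i\quad\Longrightarrow\quad|R(s)-R(s')|\le\rho_i/m .
\end{equation}
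Group the tuples in $\mathcal S_V$ by the coarse codes of their $k$ centers. This gives $m^{O(k)}=e^{O(kN)}$ classes. From now on we fix one class and one member $S_0$ of it.

We claim that every $S$ in the class satisfies, for every $i$,
\begin{equation}\label{eq:coarse}
v_S\le3v_{S_0}+4\rho_i .
\end{equation}
This is clear if $v_{S_0}=\tau_i$. Otherwise, let $s_0\in S_0$ be nearest to $a_j$, and let $s$ be the center of $S$ in the same position. Then $R(s_0)\le\|a_j-s_0\|\le v_{S_0}+\rho_i<2\tau_i$. Since $z(s)=z(s_0)$, \eqref{eq:R} gives
\[
v_S\le\|a_j-s\|\le\|a_j-s_0\|+R(s_0)+R(s)\le3\|a_j-s_0\|+\rho_i,
\]
which proves~\eqref{eq:coarse}.

\smallskip
\emph{Step 2: fine codes.} Define the widths
\[
t_0=2\sqrt\ell,\qquad t_j=\min\Big\{t_0,\ \sqrt{\frac{V}{N\cost(C_j,S_0)}}\Big\}\quad(1\le j\le K),
\]
with $t_j=t_0$ if $\cost(C_j,S_0)=0$. Put $\eta=4t_0/\sqrt N$ and $\eta_j=4t_j/\sqrt N$. Then $\eta_j\le\eta$, $\eta^2=64\ell/N$ and $\eta\ge1/m$.

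For each $z\in X$, apply Lemma~\ref{lem:sphere} to the following vectors: the $K$ vectors $a_j-z$, with widths $t_j$; and the $m$ vectors $q_i-a_j$ (where $q_i\in C_j$), with width $t_0$. At most $2m$ of the widths equal $t_0$. By~\eqref{eq:J}, the product of the values of $J$ is at least
\[
(1-m^{-2})^{2m}\exp\Big(-\frac{4N}V\sum_j\cost(C_j,S_0)\Big)\ge\tfrac12e^{-4N}.
\]
So the partition of the sphere associated with $z$ has $e^{O(N)}$ parts. The \emph{fine code} of $s$ is the part containing $y(s)$ in the partition associated with $z(s)$. We split the class according to the fine codes of the $k$ centers. Over all classes, this gives $e^{O(kN)}$ parts.

\smallskip
\emph{Step 3: comparing two centers.} Fix $i$. Let $s=z+Ry$ and $s'=z+R'y'$ have the same coarse and fine codes, and suppose that $R<2\tau_i$. We claim that
\begin{equation}\label{eq:fine}
\|x-s'\|\le\|x-s\|+4\eta_j\|a_j-s\|+3\eta\rho_i\qquad\text{for }x\in\{a_j,q_i\}.
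\end{equation}
Let $s''=z+Ry'$. By~\eqref{eq:R}, $\|s'-s''\|\le\rho_i/m\le\eta\rho_i$. Moreover, $\|x-s''\|^2-\|x-s\|^2=2R\langle x-z,y-y'\rangle$, and $\|x-s\|\ge R$ because $x\in X$. Therefore
\[
\|x-s''\|-\|x-s\|\le2|\langle x-z,y-y'\rangle|\le2\eta_j\|a_j-z\|+2\eta\rho_i,
\]
where we split $x-z=(a_j-z)+(x-a_j)$. Finally, $\|a_j-z\|\le\|a_j-s\|+R\le2\|a_j-s\|$. This proves~\eqref{eq:fine}.

\smallskip
\emph{Step 4: comparing two solutions.} Let $S,S'$ lie in the same part, and fix $i$. We claim that
\begin{equation}\label{eq:uv}
\max\{|u_S-u_{S'}|,\,|v_S-v_{S'}|\}\le\zeta_i:=4\eta_j\max\{v_S,v_{S'}\}+11\eta\rho_i .
\end{equation}
By symmetry, it suffices to bound $u_{S'}-u_S$ and $v_{S'}-v_S$ from above.
\begin{itemize}
\item If $u_S=\tau_i$, then $u_{S'}\le u_S$. Otherwise let $s\in S$ be nearest to $q_i$. Then $R(s)\le u_S<\tau_i$, and $\|a_j-s\|\le u_S+\rho_i\le v_S+2\rho_i$. Now~\eqref{eq:fine} with $x=q_i$ gives $u_{S'}\le u_S+\zeta_i$.
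\item If $v_S=\tau_i$, then $v_{S'}\le v_S$. Otherwise let $s\in S$ be nearest to $a_j$. Then $R(s)\le\|a_j-s\|\le v_S+\rho_i<2\tau_i$. Now~\eqref{eq:fine} with $x=a_j$ gives $\dist(a_j,S')\le\dist(a_j,S)+\zeta_i$, and so $v_{S'}\le v_S+\zeta_i$.
\end{itemize}

\emph{Step 5: the diameter of a part.} By~\eqref{eq:uv} and~\eqref{eq:h},
\[
|h_S-h_{S'}|\le\min\{\zeta_i,\rho_i\}\,(u_S+u_{S'}+v_S+v_{S'}).
\]
Squaring, multiplying by $w_i^2$ and summing over $i$, we obtain
\[
\|H_S-H_{S'}\|^2\le8W\max_i\big(w_i\min\{\zeta_i,\rho_i\}^2\big).
\]
We bound the last factor in three ways, one for each term of $\psi(N)$.

First, $w_i\rho_i^2\le8\phi V/m$ by~\eqref{eq:w}.

Second, \eqref{eq:coarse} gives $\zeta_i\lesssim\eta_jb_j(S_0)+\eta\rho_i$. By~\eqref{eq:w}, \eqref{eq:b} and the choice of $t_j$,
\[
w_i\eta_j^2b_j(S_0)^2\le\frac{4K}m\cdot\frac{16t_j^2}{N}\cost(C_j,S_0)\le\frac{64KV}{mN^2}.
\]
Hence $w_i\zeta_i^2\lesssim(V/m)(K/N^2+\phi\ell/N)$.

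Third, $v_S,v_{S'}\le\rho_i/\eps$ gives $\zeta_i\lesssim\eta\rho_i/\eps$. Hence $w_i\zeta_i^2\lesssim(V/m)\,\phi\ell/(\eps^2N)$.\qed
\end{proof}

\subsection{The Chaining Argument}

\begin{lemma}\label{lem:chain}
If $\phi\le\alpha$, then $\E Y_V\lesssim V\sqrt{k\Gamma(\phi)/m}$.
\end{lemma}
\begin{proof}
Fix the sample. Let $N_r=2^r\ell$ for $0\le r\le r^*$, where $r^*=O(\ell)$ is the first index with $N_{r^*}\ge m$. For each $r$, take the partition of Lemma~\ref{lem:partition} with $N=N_r$, and choose one member of each part. Let $S^r$ be the member chosen from the part of $S$. Then
\[
H_S=H_{S^0}+\sum_{r=1}^{r^*}(H_{S^r}-H_{S^{r-1}})+(H_S-H_{S^{r^*}}).
\]
Put $\omega=\sqrt{VW/m}$. We treat the three kinds of terms separately.
\begin{itemize}
\item The first term takes $e^{O(k\ell)}$ values. Its norm is $O(\omega\sqrt\phi)$ by~\eqref{eq:w} and~\eqref{eq:h}.
\item The $r$-th difference takes $e^{O(kN_{r-1})}$ values. Since $\psi$ is nonincreasing, comparing both vectors with $H_S$ shows that its norm is $O(\omega\sqrt{\psi(N_{r-1})})$.
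\item By Cauchy--Schwarz, the last term has inner product $O(\omega\sqrt{m\psi(N_{r^*})})$ with any sign vector. Recall that $m\le N_{r^*}$.
\end{itemize}
By Fact~\ref{f:process}(ii),
\[
\E_\sigma\sup_{S\in\mathcal S_V}|\langle\sigma,H_S\rangle|\lesssim\omega\sqrt k\Big(\sqrt{\phi\ell}+\sum_{r=0}^{r^*}\sqrt{N_r\psi(N_r)}\Big).
\]
We have $N\psi(N)\le\phi\ell+\min\{\phi N,K/N\}$. The numbers $\min\{\phi N_r,K/N_r\}$ are at most $\sqrt{\phi K}$, and they decay geometrically on both sides of $N=\sqrt{K/\phi}$. So the sum over $r$ is $O(\sqrt{\phi\ell^3}+(\phi K)^{1/4})$. We also have $N\psi(N)\le\phi\ell\eps^{-2}$, so the sum is $O(\sqrt{\phi\ell^3}/\eps)$ as well. The right-hand side is thus $O(\omega\sqrt{k\Gamma(\phi)})$.

Fact~\ref{f:process}(i) and Jensen's inequality now give
\[
\E Y_V\le\theta\sqrt{V\,\E W},\qquad\text{where }\theta=O\big(\sqrt{k\Gamma(\phi)/m}\big).
\]
By~\eqref{eq:m}, $\theta\le1$. To bound $W$, write $u_S^2+v_S^2=h_S+2v_S^2$, and note that $\sum_ph_S(p)\le\cost(P,S)\le V$. Together with~\eqref{eq:b}, this gives
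\[
W\le V+Y_V+2V\max_jZ_j .
\]
By Lemma~\ref{lem:E}, $\E W\le5V+\E Y_V$. The number $y=\E Y_V/V$ is finite, because $|h_S(p)|\le\tau_p^2$, and it satisfies $y\le\theta\sqrt{5+y}$. Since $\theta\le1$, this forces $y\le3$, and then $y\le3\theta$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We apply Fact~\ref{f:process}(iii) to the functions $f_S(p)=w_ph_S(p)$ with $S\in\mathcal S_V$. By~\eqref{eq:w} and~\eqref{eq:b}, $w_pv_S(p)^2\le4KV/m$. Using~\eqref{eq:h}, we get
\begin{align*}
|f_S(p)|&\le w_p\rho_p\big(2v_S(p)+\rho_p\big)\lesssim(\sqrt{\phi K}+\phi)\frac Vm,\\
m\E f_S(q_1)^2&=\sum_{p\in P}w_ph_S(p)^2\le\frac{8\Phi}m\sum_{p\in P}\big(u_S(p)+v_S(p)\big)^2\le\frac{32\phi V^2}m .
\end{align*}
So if $\phi\le\alpha$, then with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:tail}
\frac{Y_V}V\lesssim\sqrt{\frac{k\Gamma(\alpha)}m}+\sqrt{\frac{\phi x}m}+\frac{(\sqrt{\phi K}+\phi)x}m .
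\end{equation}
For each integer $r\ge0$, use~\eqref{eq:tail} with $V_r=2^r\Phi/\alpha$, so that $\phi=2^{-r}\alpha$, and with $x_r=r+\ln(4/\delta)$. We have $2^{-r/2}x_r\lesssim\ln(4/\delta)$ and $\sqrt{\alpha K}\le\alpha+K$. Hence~\eqref{eq:m} gives $Y_{V_r}\le\eps V_r$. Since $\sum_re^{-x_r}\le\delta/2$, these inequalities and $\mathcal E$ all hold with probability at least $1-\delta$.

Given $S\in\mathcal S$, take the least $r\ge0$ with $\cost(P,S)\le V_r$. Then $D(S)\le\eps V_r\le2\eps\max\{\cost(P,S),\Phi/\alpha\}$. By Lemma~\ref{lem:decomp}, the error on $S$ is at most $18\eps\max\{\cost(P,S),\Phi/\alpha\}$.\qed

\section{Analysis: Lower Bounds}
\label{app:lower}

In this section $k\ge8$, $\eps\le1/720$, $K=\beta k$ and $\max\{\alpha,\beta\}\ge4$.

The geometry of the blocks below, in which one center acts on many clusters, comes from~\cite{HLW24}. We use it in a form close to that of~\cite{HHLX26,PSS26}. Hu et al.~\cite{HHLX26} also observe, heuristically, that sampling fluctuations on such blocks suggest the bound $k^{3/2}\eps^{-2}$. We bound the number of samples that a block needs by Assouad's method, and we then add components that divert samples away from it.

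\subsection{A Common Frame}

Let $U>0$. Each instance consists of a \emph{ballast}, a \emph{decoy} and a \emph{core}. We describe the components in local coordinates, using distinct orthonormal vectors $g_i,g_i',e_j,f_l$. They are then translated along one further axis. We place them so far apart that, for $A$ and for each query used below, a component that contains a center is served by its own centers.

\smallskip
\emph{Ballast.} Its points are $\sqrt{U/k}\,g_i$ for $1\le i\le2k$. Any $r\ge1$ of them have optimal $1$-means cost $(r-1)U/k$. Hence $\OPT_k(P)\ge(2k-k)U/k=U$. The local origin serves the ballast at cost $2U$.

If $\alpha\ge4$, we put the origin in $A$. Otherwise $\beta\ge4$, and we put all $2k$ points in $A$. In both cases the ballast has at most $K/2$ predicted centers, and its cost under $A$ is at most $\alpha U/2$.

\smallskip
\emph{Core.} It will have at most $K/4$ predicted centers, and its cost under $A$ will be at most $\alpha U/4$.

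\smallskip
\emph{Decoy.} Let $K'\ge K/4$ be the number of centers still needed to reach $|A|=K$. For $1\le i\le K'$, the decoy has the point $\sqrt{U/K'}\,g_i'$ and the predicted center $(1+\sqrt\alpha/2)\sqrt{U/K'}\,g_i'$. Each point is assigned to its own center, so the cost of the decoy under $A$ is $\alpha U/4$. The local origin serves the decoy at cost $U$.

\smallskip
Altogether, $\alpha U/4\le\Phi\le\alpha U\le\alpha\OPT_k(P)$. Thus $A$ is an $(\alpha,\beta)$ bi-criteria approximation. None of its clusters will be empty, so
\begin{equation}\label{eq:mass}
\mu(C_j)=\frac12\Big(\frac1K+\frac{\cost(C_j,A)}\Phi\Big).
\end{equation}

\begin{lemma}\label{lem:beta}
There is a constant $c_0>0$ such that, for every $m\le c_0K\eps^{-2}$, \alg\ succeeds with probability at most $1/2$ on some instance of this form.
\end{lemma}
\begin{proof}
Let the core be a single point $p^*$ that belongs to $A$. By~\eqref{eq:mass}, the number $Z$ of times it is drawn is binomial with mean $\bar Z=m/(2K)$. Its total weight is $Z/\bar Z$.

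Let $S$ consist of the origins of the ballast and the decoy. Moving $p^*$ away makes $\cost(p^*,S)$ arbitrarily large, and it changes neither $\mu$ nor the other costs. If $p^*$ is far enough, success therefore implies $|Z-\bar Z|\le2\eps\bar Z$. This window does not contain $0$.

A binomial variable with mean $\bar Z$ and success probability at most $1/2$ takes each positive value with probability at most $\min\{1/2,O(\bar Z^{-1/2})\}$. If $4\eps\bar Z<1$, the window contains at most one integer, and we are done. Otherwise it contains at most $8\eps\bar Z$ integers. Its probability is then $O(\eps\sqrt{\bar Z})$, which is at most $1/2$ for small $c_0$.\qed
\end{proof}

\subsection{Blocks}

Let $c_1=720^{-2}$, and let $T$ be an integer with $1\le T\le c_1\eps^{-2}$. Put $\theta=360\eps\sqrt T\le1/2$ and $\kappa=\lfloor k/8\rfloor$.

A \emph{block} has the $T$ predicted centers $a_j=\sqrt T e_j$. For each $j\in\{1,\dots,T\}$ and $l\in\{1,\dots,\kappa\}$ it has a \emph{cell} $(j,l)$ of $n_0$ points, where $n_0$ is large. Let $n_B=n_0T\kappa$ be the number of points in a block, and set $U=Tn_B$. There are two kinds of block.
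\begin{itemize}
\item In an \emph{idle} block, all points of cell $(j,l)$ lie at $a_j+f_0$.
\item In a \emph{live} block, each cell has an independent uniform sign $\sigma_{jl}$. A point $p$ of the cell lies at $a_j+\xi_pf_l$. Given $\sigma$, the signs $\xi_p$ are independent with mean $\theta\sigma_{jl}$.
\end{itemize}
The core consists of $G$ blocks. One of them, chosen uniformly at random, is live, and the others are idle. The cost of the core under $A$ is $Gn_B$. We use two layouts, both of which meet the requirements on the core.
\begin{itemize}
\item \emph{Separate layout.} Each block is its own component. We require $G\le\alpha T/4$, $GT\le K/4$ and $(G-1)T\le k/4$.
\item \emph{Stacked layout.} Here $T=1$, and all blocks share the same local coordinates and the same predicted center $a_1$. We require $G\le\alpha/4$.
\end{itemize}
The vectors $f_l$ are orthogonal to all of $A$. A point assigned to a center $a_j$ of a block therefore has squared distance $\|a_j-a\|^2+1$ from each $a\in A$. So \emph{the table of distances does not depend on any of the random choices}. The rows selected by a one-round scheme are thus independent of the live block, of $\sigma$ and of $\xi$.

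\begin{lemma}\label{lem:live}
In either layout, suppose that a one-round scheme succeeds with probability at least $2/3$ on every instance that can arise. Then the expected number $\bar m$ of selected points in the live block is $\Omega(k\eps^{-2})$.
\end{lemma}
\begin{proof}
\emph{Queries.} For $\chi\in\{\pm1\}^{T\times\kappa}$, let $S_\chi$ contain the $2\kappa$ centers
\[
\pm\Big(\sum_{j=1}^T\chi_{jl}e_j+2\sqrt Tf_l\Big),\qquad1\le l\le\kappa,
\]
in the coordinates of the live block. Add the origins of the ballast and the decoy. In the separate layout, add the locations $a_j+f_0$ of all idle blocks. In the stacked layout, add $a_1+f_0$. This is at most $k/4+2+k/4\le k$ centers, and idle points have cost zero.

Consider a live point $p=\sqrt Te_j+\xi_pf_l$. Each of the $2\kappa$ centers has squared norm $5T$. Its inner product with $p$ is $\pm\sqrt T(\chi_{jl}+2\xi_p)$ if its index is $l$, and $\pm\sqrt T$ otherwise. The largest of these is $\sqrt T(2+\xi_p\chi_{jl})$. So in the separate layout,
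\[
\cost(p,S_\chi)=6T+1-4\sqrt T-2\sqrt T\,\xi_p\chi_{jl}.
\]
In the stacked layout, the cost is $\min\{2,\,3-2\xi_p\chi_{jl}\}=(3-\xi_p\chi_{jl})/2$. In both layouts it is at most $6T$.

Let $\bar\xi_{jl}$ be the average of $\xi_p$ over the live cell $(j,l)$. We have shown that, for some $B$ and some $\gamma\ge\sqrt T/2$ that do not depend on $\chi$,
\begin{equation}\label{eq:query}
\cost(P,S_\chi)=B-\gamma n_0\sum_{j,l}\bar\xi_{jl}\chi_{jl}\qquad\text{and}\qquad\cost(P,S_\chi)\le9U .
\end{equation}

\emph{Success reveals most signs.} After the scheme has output $F$, we tell a decoder which block is live. The decoder returns a minimizer $\hat\chi$ of $F(S_\chi)$. Let $\zeta$ be the fraction of cells with $\hat\chi_{jl}\ne\sigma_{jl}$.

Choose $n_0$ so large that, with probability at least $0.99$, every cell satisfies $\sigma_{jl}\bar\xi_{jl}\ge\theta/2$. If this holds and the scheme succeeds, then~\eqref{eq:query} gives
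\[
\gamma\theta n_B\,\zeta\le\cost(P,S_{\hat\chi})-\cost(P,S_\sigma)\le18\eps Tn_B .
\]
Hence $\zeta\le36\eps\sqrt T/\theta=1/10$. It follows that $\E\zeta\le1/10+1/3+1/100<0.45$.

\smallskip
\emph{Few samples reveal few signs.} Condition on the live block and on the randomness of the scheme. Let $m_{jl}$ be the number of selected points in the live cell $(j,l)$. Everything the decoder sees outside this cell is independent of $\sigma_{jl}$ and of the points in the cell.

The two possible laws of one sign $\xi_p$ have Kullback--Leibler divergence $\theta\ln\frac{1+\theta}{1-\theta}\le4\theta^2$. By Pinsker's inequality, the two laws of the $m_{jl}$ observed signs are at total variation distance at most $\theta\sqrt{2m_{jl}}$. So $\hat\chi_{jl}\ne\sigma_{jl}$ with probability at least $(1-\theta\sqrt{2m_{jl}})/2$. Averaging and using Jensen's inequality,
\[
\E\zeta\ge\frac12-\frac\theta2\sqrt{\frac{2\bar m}{T\kappa}} .
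\]
The two bounds on $\E\zeta$ give $\bar m\ge T\kappa/(200\theta^2)=\Omega(k\eps^{-2})$.\qed
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:minimax}}

We prove the two lower bounds together. For Theorem~\ref{thm:minimax} we build the instances with $\beta=1$, so that $K=k$; they are valid instances for every larger $\beta$. Put $Q=\min\{\sqrt{\alpha K},\alpha\eps^{-2}\}$. It suffices to prove a lower bound for each of the three terms of $M(\alpha,\beta)=k\eps^{-2}(\alpha+\beta+Q)$. Since the selection is independent of the live block, every one-round scheme has $\bar m\le m/G$.

\smallskip
\emph{The term $\alpha$.} If $\alpha\ge4$, use the stacked layout with $G=\lfloor\alpha/4\rfloor$. Lemma~\ref{lem:live} gives $m=\Omega(\alpha k\eps^{-2})$ for every one-round scheme. If $\alpha<4$, this term is smaller than the next one.

\smallskip
\emph{The term $\beta$.} For Theorem~\ref{thm:lower}, this is Lemma~\ref{lem:beta}. For Theorem~\ref{thm:minimax}, it is smaller than the term $\alpha$.

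\smallskip
\emph{The term $Q$.} We may assume that $Q>8(\alpha+\beta)/c_1$, since otherwise the first two terms suffice. Let $T=\lfloor c_1Q/\alpha\rfloor$. Then $1\le T\le c_1\eps^{-2}$, and
\[
\alpha T\ge\frac{c_1Q}2\ge4,\qquad\frac KT\ge\frac{\alpha K}{c_1Q}\ge Q\ge4 .
\]
For Theorem~\ref{thm:lower}, use the separate layout with $G=1$. By~\eqref{eq:mass}, one draw of \alg\ falls in the block with probability
\[
\frac12\Big(\frac TK+\frac{n_B}\Phi\Big)\le\frac12\Big(\frac TK+\frac4{\alpha T}\Big)=O(1/Q).
\]
For Theorem~\ref{thm:minimax}, use the separate layout with $G=\lfloor\frac14\min\{\alpha T,k/T\}\rfloor=\Omega(Q)$. In both cases $\bar m=O(m/Q)$, and Lemma~\ref{lem:live} gives $m=\Omega(Qk\eps^{-2})$. This proves both lower bounds.

\smallskip
\emph{The upper bound in Theorem~\ref{thm:minimax}.} We use the two-level clustering argument of~\cite{GMMMO03}. Let $\bar P$ contain $|C_j|$ copies of each $a_j$. The inequality $\|x-y\|^2\le2\|x-z\|^2+2\|z-y\|^2$ gives, for every set $A'$ of centers,
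\[
\OPT_k(\bar P)\le2\Phi+2\OPT_k(P),\qquad\cost(P,A')\le2\Phi+2\cost(\bar P,A').
\]
Let $A'\subseteq A$ be the output of \texttt{$k$-means++} with $2k$ centers on $\bar P$. By Markov's inequality, $\cost(\bar P,A')=O(\OPT_k(\bar P))$ with probability at least $0.9$. In that case $A'$ is an $(O(\alpha),2)$ bi-criteria approximation for $P$. Now run \alg\ with $A'$. Both $A'$ and the sampling probabilities are determined by $A$, the table of distances and internal randomness, so this is a one-round scheme. Theorem~\ref{thm:upper} with $\delta=0.1$ gives the stated budget.\qed

\section{Analysis: Predictions in a Sequence of Snapshots}
\label{app:snap}

We use the notation of Theorem~\ref{thm:snap}, and we put $\delta'=\delta/4$ and $k_2=k+k_1$. The first lemma compares the optimal costs of the two snapshots.

\begin{lemma}\label{lem:opt}
With probability at least $1-3\delta'$, $\OPT_{k_1}(P_1)\le8\OPT_k(P_2)/\lambda$.
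\end{lemma}
\begin{proof}
Let $\Lambda$ be the least number with $\Pr[\OPT_k(P_1)\le\Lambda]\ge\delta'$. Then $\Pr[\OPT_k(P_1)<\Lambda]\le\delta'$.

Apply Fact~\ref{f:tal} to the closed set of $|P_1|$-tuples with $\OPT_k\le\Lambda$, taking $r=\lceil3\log_2(1/\delta')\rceil$. With probability at least $1-\delta'$, all but at most $r$ points of $P_1$ can be split into two multisets, each contained in a tuple with $\OPT_k\le\Lambda$. Serve each of the two multisets with $k$ centers, and place a center on each remaining point. This shows that $\OPT_{k_1}(P_1)\le2\Lambda$.

Next, take $\lfloor\lambda\rfloor\ge\lambda/2$ disjoint groups of $|P_1|$ consecutive points of $P_2$. Each group is distributed as $P_1$. By Markov's inequality, with probability at least $1-2\delta'$, at least half of the groups have $\OPT_k\ge\Lambda$. The optimum of $P_2$ is at least the sum of the optima of the groups, so $\OPT_k(P_2)\ge\lambda\Lambda/4$.\qed
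\end{proof}

The second lemma transfers the cost of any set of centers from $P_1$ to $P_2$. As in the analysis of sublinear clustering algorithms~\cite{Ind99}, we charge through a fixed reference clustering.

\begin{lemma}\label{lem:transfer}
With probability at least $1-\delta'$, every set $A$ of centers satisfies
\[
\cost(P_2^A,A)\le32\lambda\cost(P_1,A)+10\OPT_{k_2}(P_1\cup P_2).
\]
\end{lemma}
\begin{proof}
We may generate the snapshots by first drawing all points of $P_1\cup P_2$, and then choosing $P_1$ as a uniformly random subset of the right size. Condition on the union. Fix an optimal $k_2$-means clustering of it, with nonempty clusters $Q_l$ and centers $c_l$.

Let $I_l$ consist of the points $q\in Q_l$ with $\|q-c_l\|^2\le2\cost(Q_l,c_l)/|Q_l|$. Then $|I_l|\ge|Q_l|/2$. Each point belongs to $P_1$ with probability $\pi=1/(1+\lambda)\ge1/(2\lambda)$. Call $Q_l$ \emph{missed} if $|P_1\cap I_l|<\pi|I_l|/2$.

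Fix a collection of clusters with more than $t$ points in total, and let $I$ be the union of their sets $I_l$. If all these clusters are missed, then $|P_1\cap I|<\pi|I|/2$. By Fact~\ref{f:chernoff}, this has probability at most
\[
\exp(-\pi|I|/8)\le\exp(-t/(32\lambda))\le e^{-k_2}\delta'.
\]
There are at most $2^{k_2}$ collections. So with probability at least $1-\delta'$, the missed clusters contain at most $t$ points in total. This event does not depend on $A$.

Now let $A$ be arbitrary, and let $Q_l$ be a cluster that is not missed. Then $|P_1\cap I_l|\ge|Q_l|/(8\lambda)$. Averaging $\cost(c_l,A)\le2\cost(q,A)+2\|q-c_l\|^2$ over $q\in P_1\cap I_l$ gives
\[
|Q_l|\cost(c_l,A)\le16\lambda\cost(P_1\cap Q_l,A)+4\cost(Q_l,c_l).
\]
Therefore
\begin{align*}
\cost(Q_l,A)&\le2\cost(Q_l,c_l)+2|Q_l|\cost(c_l,A)\\
&\le32\lambda\cost(P_1\cap Q_l,A)+10\cost(Q_l,c_l).
\end{align*}
Summing over the clusters that are not missed bounds the cost of all but at most $t$ points of $P_2$. Removing the $t$ farthest points instead can only lower this cost.\qed
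\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:snap}.} Both lemmas hold with probability at least $1-\delta$. On this event,
\[
\OPT_{k_2}(P_1\cup P_2)\le\OPT_{k_1}(P_1)+\OPT_k(P_2)\le9\OPT_k(P_2).
\]
If $\cost(P_1,A)\le\alpha\OPT_{k_1}(P_1)$, then $32\lambda\cost(P_1,A)\le256\alpha\OPT_k(P_2)$ by Lemma~\ref{lem:opt}. Substituting both bounds into Lemma~\ref{lem:transfer} proves the theorem.\qed

\medskip
\noindent\emph{Proof of Corollary~\ref{cor:snap}.} By Markov's inequality, $\cost(P_1,A)=O(\OPT_{k_1}(P_1))$ with probability at least $0.99$. By Theorem~\ref{thm:snap}, there is then an absolute constant $\alpha_0$ such that $\cost(P_2^A,A)\le\alpha_0\OPT_k(P_2)$ with probability at least $0.98$.

Apply Theorem~\ref{thm:upper} to $P_2^A$ with $\alpha=\alpha_0$, $\beta=O(1)$ and $\delta=0.01$. (If $P_2^A$ is empty or has cost zero under $A$, it is represented exactly.) For every $S\in\mathcal S$, the error on $P_2^A$ is at most
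\[
\eps\max\{\cost(P_2^A,S),\ \OPT_k(P_2)\}\le\eps\cost(P_2,S).
\]
The remaining points, at most $t=O(\lambda k)$ of them, are kept exactly and add no error.\qed

\end{document}
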